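# Voronoi Search for Smooth Derivative-Free Optimization: Convergence and Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Voronoi search, the class of derivative-free methods that keep every evaluated point and place the next trial in the Voronoi cell of the best one. The class contains a variant of quadratic envelope search and the sequential form of Sambridge's neighbourhood algorithm. We assume throughout that the initial lower level set lies in the interior of a compact convex search region.

For continuously differentiable objectives, we prove that the gradient norm tends to zero almost surely, provided that steps are unlikely to be short relative to the cell. No mesh, sufficient-decrease test, geometry repair or curvature bound is needed.

We then study the rule that draws a uniform point of the cell and moves a fraction $\theta$ of the way to it, so that $\theta=1$ is the neighbourhood algorithm. For $C^2$ objectives with nondegenerate stationary points and a nonstationary start, it converges almost surely and R-linearly to a local minimizer. For Lipschitz gradients, it reaches a gradient norm of $\varepsilon$ in $e^{\mathcal O(n\theta^2)}\varepsilon^{-2}$ expected evaluations, up to factors polynomial in $n$, $1/\theta$ and $\log(1/\varepsilon)$. If $n\ge2$ and $n\theta^2\ge64\log n$, locating a prescribed minimizer accurately takes at least order $(1-\theta^2/4)^{-n/2}$ evaluations on every objective. The neighbourhood algorithm therefore needs at least order $(2/\sqrt3)^n$ evaluations. For $\theta\ge n^{-1/2}$, the complexity is polynomial exactly when $\theta=\mathcal O(\sqrt{\log n/n})$.

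## 1 Introduction

A derivative-free method must decide from function values alone where to evaluate next and at what scale. Its convergence theory has to explain why the scale does not collapse before a stationary point is reached.

Direct-search methods control the scale through a step-size parameter. They poll along a positive spanning set and accept steps either on a mesh or after a sufficient decrease [3, 4]. Adaptive direct search replaces these two acceptance mechanisms by exclusion balls around earlier points, but it retains the poll and the step-size parameter [5]. Model-based methods use a trust-region radius and maintain the geometry of the sample set so that the model is accurate [2].

Demirci, Sabug, Fasel and Kerrigan [1] recently proposed QULES, whose trial point is the common center of two quadratic envelopes of the data. Their analysis needs only a feasible envelope pair. It also assumes a bound on the upper-envelope curvature, which, as they point out, the algorithm cannot enforce. They observe in passing that every feasible center lies in the Voronoi cell of the incumbent.

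Sampling in this cell has been proposed independently in several fields. Sambridge's neighbourhood algorithm [6], a standard tool in geophysical inversion, samples uniformly in the cells of the best points. COMPASS [7] does so on an integer lattice, where it converges to a local optimum. Its slowdown in high dimension is examined in [8]. Voronoi optimistic optimization [9] mixes such samples with uniform samples from the whole region. For search confined to Voronoi cells in continuous variables, we know of no earlier proof of stationarity for general smooth objectives and no corresponding complexity bound.

We show that the Voronoi property is itself a convergence mechanism. When the gradient is $L$-Lipschitz, the points that improve on the incumbent $x$ include an open ball centered at $x-\nabla f(x)/L$ with $x$ on its boundary. This ball contains no sample, so the unknown gradient step always lies in the known cell. The cell cannot become small unless the gradient does. On the other hand, a trial in the cell is at least its own step length away from all earlier samples, so long steps cannot continue indefinitely.

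**Contributions.** The following results assume that all samples are retained and that the initial lower level set lies in the interior of the search region.

- For $C^1$ objectives, every Voronoi search that satisfies a step-length condition has $\|\nabla f(x_k)\|\to0$ almost surely (Theorem 1). This gives a variant of envelope search that needs no curvature assumption, geometry repair or sufficient-decrease test.
- For $C^2$ objectives with nondegenerate stationary points, uniform sampling from a nonstationary start, with or without damping, converges almost surely and R-linearly to a local minimizer (Theorem 2).
- For Lipschitz gradients, the same rule has the accuracy dependence of gradient descent, up to logarithms, on nonconvex, convex and strongly convex problems. With damping $\theta$, the dimension factor is $e^{\mathcal O(n\theta^2)}$ times a polynomial in $n$ and $1/\theta$ (Theorem 3).
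- For $n\ge2$ and $n\theta^2\ge64\log n$, a lower bound of order $(1-\theta^2/4)^{-n/2}$ holds for every objective (Theorem 4). The two bounds determine how much damping removes the exponential dependence on $n$ (Corollary 1).
- For Lipschitz gradients, stationarity extends to batches and to rotated metrics of bounded condition number (Corollary 2).

Our polynomial bounds have higher degree in $n$ than the $\mathcal O(n\varepsilon^{-2})$ bound for randomized direct search [10]. They do not apply to QULES as published, which discards samples and shrinks a trust region.

## 2 Problem setting and notation

We minimize $f:\mathbb R^n\to\mathbb R$ using exact function values and count only evaluations. The search takes place in a compact convex set $\Omega$ of diameter $R$ and starts from $x_0\in\Omega$. We write $B(x,r)$ for the closed Euclidean ball and set
$$\mathcal L:=\{x\in\Omega:f(x)\le f(x_0)\},\qquad \Delta_f:=f(x_0)-\min_\Omega f .$$

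**Assumption 1.** The function $f$ is continuously differentiable, and there is $\rho>0$ such that $B(x,\rho)\subset\Omega$ for all $x\in\mathcal L$.

If the initial lower level set of $f$ in $\mathbb R^n$ is compact, any sufficiently large box can serve as $\Omega$.

At iteration $k$, let $X_k$ be the set of all evaluated points, let $x_k$ minimize $f$ over $X_k$, and put $g_k:=\nabla f(x_k)$. The cell of the incumbent is the convex body
$$V_k:=\{y\in\Omega:\|y-x_k\|\le\|y-x\|\ \text{for all }x\in X_k\}.$$
Given a trial point $x_k^+$, we define the cell radius, the spacing and the step length by
$$D_k:=\max_{y\in V_k}\|y-x_k\|,\qquad r_k:=\min_{x\in X_k\setminus\{x_k\}}\|x-x_k\|,\qquad \ell_k:=\|x_k^+-x_k\|,$$
with $r_0=\infty$. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the history before $x_k^+$ is chosen. Logarithms are natural, and $\log^+:=\max\{\log,0\}$.

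## 3 Voronoi Search Algorithm

Apart from the trust region, the scalar envelope subproblem of [1] requires a center $y$, an offset $c$ and curvatures $0\le\alpha\le\beta$ with $\beta\ge\beta_{\min}>0$ such that
$$c+\frac\alpha2\|x-y\|^2\le f(x)\le c+\frac\beta2\|x-y\|^2\qquad(x\in X_k),\tag{1}$$
with equality on the right at $x=x_k$. We first show that, up to boundary points, the feasible centers form exactly the Voronoi cell. The first assertion below is from [1].

**Proposition 1.** *Every feasible center in $\Omega$ lies in $V_k$. Every point strictly closer to $x_k$ than to all other samples is a feasible center.*

*Proof.* After eliminating $c$, the upper inequalities read
$$2\bigl(f(x)-f(x_k)\bigr)\le\beta\bigl(\|x-y\|^2-\|x_k-y\|^2\bigr).$$
The left side is nonnegative, which proves the first assertion. If the last bracket is positive for all $x\ne x_k$, these inequalities hold for large $\beta$. The lower inequalities then hold with $\alpha=0$, because $c\le f(x_k)\le f(x)$. ∎

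Accepting an arbitrary feasible envelope pair thus amounts to choosing a point of the cell. This leads to the following scheme.

> **Algorithm 1** Voronoi search
>
> Set $X_0=\{x_0\}$. For $k=0,1,2,\ldots$:
> 1. Choose $x_k^+\in V_k$ and evaluate $f(x_k^+)$.
> 2. Set $X_{k+1}=X_k\cup\{x_k^+\}$.
> 3. If $f(x_k^+)<f(x_k)$, set $x_{k+1}=x_k^+$ (a *success*). Otherwise set $x_{k+1}=x_k$ (a *failure*).

The only further requirement is that steps are unlikely to be short compared with the cell.

**Assumption 2.** There is $\Lambda\ge1$ such that $\mathbb P_k(\ell_k\le tD_k)\le\Lambda t$ for all $k$ and $t>0$.

We consider two rules. The *envelope rule* takes any feasible center $y\in\Omega$ of (1) with $\|y-x_k\|\ge D_k/2$. One may, for example, reduce the curvature gap $\beta-\alpha$ subject to this constraint.

The *uniform rule with damping* $\theta\in(0,1]$ draws $z_k$ uniformly from $V_k$ and sets
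$$x_k^+=x_k+\theta(z_k-x_k).$$
Its trial point is uniform on $K_k:=x_k+\theta(V_k-x_k)$. For $\theta=1$, this is the neighbourhood algorithm with one cell, one sample per iteration and exact sampling.

**Proposition 2.** *The envelope rule is always feasible and satisfies Assumption 2 with $\Lambda=2$. The uniform rule satisfies it with $\Lambda=2n/\theta$.*

*Proof.* Let $x_k+D_ku$ be a farthest point of $V_k$. The point $x_k+D_ku/2$ is strictly closer to $x_k$ than to any other sample. Proposition 1 then gives the first assertion.

The width of $V_k$ in direction $u$ is at least $D_k$. Take a section orthogonal to $u$, of $(n-1)$-dimensional volume $a$, and join it to two points of $V_k$ that minimize and maximize $u^\top y$. The two cones give $\operatorname{vol}V_k\ge aD_k/n$. Hence $u^\top(z_k-x_k)$ has density at most $n/D_k$. The event $\ell_k\le tD_k$ confines this variable to an interval of length $2tD_k/\theta$. ∎

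## 4 Theoretical analysis

We first show that steps tend to zero and that the cell resists collapse at nonstationary points. These facts give stationarity. We then treat the uniform rule, for which we prove convergence to local minimizers and upper and lower complexity bounds.

### 4.1 Packing analysis

Since $x_k^+\in V_k$, we have
$$\operatorname{dist}(x_k^+,X_k)=\ell_k,\qquad
r_{k+1}=\begin{cases}\ell_k&\text{after a success,}\\ \min\{r_k,\ell_k\}&\text{after a failure.}\end{cases}\tag{2}$$
A ball of radius $a$ contains at most $(1+2a/s)^n$ points with mutual distances at least $s$. By (2), the trials with $\ell_k\ge s$ are $s$-separated. Therefore, for every objective,
$$\ell_k\to0\qquad\text{and}\qquad r_k\to0.\tag{3}$$

Call trial $k$ *long* if $\ell_k>D_k/(2\Lambda)$. Under Assumption 2, this has conditional probability at least $1/2$. A *run* is a maximal sequence of iterations with the same incumbent. The next lemma controls short steps during a run of arbitrary length.

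**Lemma 1.** *Suppose Assumption 2 holds, and let $\Gamma:=4\Lambda(1+8\Lambda)^n$. Let $k$ be a finite stopping time, and let $d,s>0$ be determined by the history at time $k$. Then*
$$\mathbb P_k\bigl(\text{some }j\ge k\text{ has }x_j=x_k,\ D_j\ge d\text{ and }\ell_j\le s\bigr)\le\Gamma s/d .$$

*Proof.* Fix $i\ge0$ and consider the iterations $j\ge k$ with $x_j=x_k$ and $2^id\le D_j<2^{i+1}d$. Their long trials lie in $B(x_k,2^{i+1}d)$ and are $2^id/(2\Lambda)$-separated. There are at most $(1+8\Lambda)^n$ of them, so the expected number of such iterations is at most $2(1+8\Lambda)^n$. At each one, $\mathbb P_j(\ell_j\le s)\le\Lambda s/(2^id)$. Summing over $i$ proves the bound. ∎

### 4.2 Cell rigidity

Smoothness keeps all samples out of a region on the descent side of the incumbent. This forces the cell to extend in that direction.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(a) For all $\varepsilon,\kappa>0$ there is $\delta>0$ such that $\|g_k\|\ge\varepsilon$ implies $D_k\ge\min\{\kappa r_k,\delta\}$.*

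*(b) If $\nabla f$ is $L$-Lipschitz on $\Omega$, then $x_k-g_k/L\in V_k$. In particular, $D_k\ge\|g_k\|/L$. Moreover, $V_k$ contains a ball of radius $\frac14\min\{r_k,\|g_k\|/L\}$.*

*Proof.* (a) Choose $\delta\le\rho$ so that $\nabla f$ varies by at most $\varepsilon/(2\kappa)$ between points of $\Omega$ at distance at most $2\delta$. Put $u=-g_k/\|g_k\|$ and $t=\min\{\kappa r_k,\delta\}$. The point $x_k+tu$ lies in $\Omega$. It lies in $V_k$ if $2t\,u^\top s\le\|s\|^2$ for every sample $x_k+s$ with $s\ne0$.

This is immediate when $\|s\|>2\delta$. Otherwise,
$$0\le f(x_k+s)-f(x_k)\le g_k^\top s+\frac{\varepsilon\|s\|}{2\kappa}.$$
Hence $u^\top s\le\|s\|/(2\kappa)$ and $2t\,u^\top s\le r_k\|s\|\le\|s\|^2$.

(b) Let $w=x_k-g_k/L$. For $y\in\Omega$, the Lipschitz bound gives
$$f(y)\le f(x_k)+\frac L2\bigl(\|y-w\|^2-\|x_k-w\|^2\bigr).\tag{4}$$
Thus $B(w,\|g_k\|/L)$ meets $\Omega$ only within $\mathcal L$, so it does not meet $\partial\Omega$. It is connected and contains $x_k$, and therefore lies in $\Omega$. By (4), its interior contains no sample, so $w\in V_k$.

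The ball of the stated radius that is internally tangent to it at $x_k$ lies in $\Omega\cap B(x_k,r_k/2)\subset V_k$. ∎

By part (a), a small spacing tends to grow near a nonstationary point. This is incompatible with (3).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then the iterates of Algorithm 1 satisfy $\|\nabla f(x_k)\|\to0$ almost surely.*

*Proof.* Fix $\varepsilon>0$. Choose $\delta_1>0$ so that $\nabla f$ varies by at most $\varepsilon/2$ over distances up to $\delta_1$ in $\Omega$. Let $\delta$ be given by Lemma 2(a) for $\varepsilon/2$ and $\kappa=16\Gamma$, and put $\eta=\min\{\delta/\kappa,\delta_1/6\}$. We claim that, for $k\ge1$,
$$\|g_k\|\ge\varepsilon\quad\Longrightarrow\quad\mathbb P_k(r_j\ge\eta\text{ for some }j\ge k)\ge\tfrac12.\tag{5}$$

Set $k_0=k$. Given $k_i$, write $\varrho_i=r_{k_i}$. Let $j\ge k_i$ be the first iteration that is a success or has $\ell_j\le\varrho_i$, and set $k_{i+1}=j+1$. Such a $j$ exists by (3). The incumbent and the spacing are constant from $k_i$ to $j$, and (2) gives
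$$\varrho_{i+1}=\ell_j,\qquad\|x_{k_{i+1}}-x_{k_i}\|\le\varrho_{i+1}.$$
Let $T$ be the first $i$ with $\varrho_i\ge\eta$ or $\|x_{k_i}-x_k\|>\delta_1$. For $i<T$, Lemma 2(a) shows that the cell radius is at least $\kappa\varrho_i$ from $k_i$ to $k_{i+1}-1$. Lemma 1 then yields
$$\mathbb P_{k_i}(\varrho_{i+1}\le t\varrho_i)\le t/16\qquad(t>0).\tag{6}$$

It follows from (6) that
$$\mathbb E_{k_i}(\varrho_i/\varrho_{i+1})^{1/2}\le\int_0^\infty\min\{1,u^{-2}/16\}\,du=\tfrac12.$$
Since $\varrho_i<\eta$ for $i<T$, we obtain $\mathbb P_k(T>i)\le2^{-i}(\eta/\varrho_0)^{1/2}$. Thus $T$ is finite almost surely.

Taking $t=4$ in (6) also gives $\mathbb E_{k_i}\min\{\varrho_{i+1},4\eta\}\ge3\varrho_i$ for $i<T$. The bounded quantity $\min\{\varrho_i,4\eta\}$ therefore has expected increment at least $2\varrho_i$, and so $\mathbb E_k\sum_{i<T}\varrho_i\le2\eta$.

If $\varrho_T<\eta$, then
$$\delta_1<\|x_{k_T}-x_k\|\le\eta+\sum_{i<T}\varrho_i .$$
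By Markov's inequality, this has probability at most $3\eta/\delta_1\le1/2$. This proves (5).

Let $A_m$ be the event that $r_j<\eta$ for all $j\ge m$. By (3), one of these events occurs. Lévy's zero–one law gives $\mathbb P_k(A_m)\to1$ almost surely on $A_m$. By (5), however, $\mathbb P_k(A_m)\le1/2$ whenever $k\ge m\ge1$ and $\|g_k\|\ge\varepsilon$. Hence $\|g_k\|\ge\varepsilon$ holds only finitely often, almost surely. ∎

### 4.3 Convergence to local minimizers

Theorem 1 permits convergence to a saddle point. There the scale of the search may shrink as fast as the distance to the saddle, a difficulty also met by evolution strategies [11]. For the uniform rule, we show that the probability of escape is bounded below independently of the scale.

**Theorem 2.** *Suppose Assumption 1 holds, $f$ is twice continuously differentiable, $\nabla f(x_0)\ne0$, and every stationary point in $\mathcal L$ has a nonsingular Hessian. Under the uniform rule with any $\theta\in(0,1]$, almost surely $x_k$ converges to a local minimizer $x_\star$ and*
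$$\limsup_{k\to\infty}\|x_k-x_\star\|^{1/k}<1.$$

*Proof.* Let $L$ be a Lipschitz constant of $\nabla f$ on $\Omega$. The set $\mathcal L$ contains finitely many stationary points. By Theorem 1 and (3), $x_k$ converges to one of them. Trial points have densities, so almost surely no incumbent is stationary. Consequently every run ends with a success.

*Step 1: targets near a saddle.* Consider a stationary point whose Hessian has a unit eigenvector $v$ with negative eigenvalue. Translate so that the point is $0$ and $f(0)=0$. Let $\mu$ be half the smallest absolute eigenvalue of this Hessian, and put
$$b(x)=-\frac{\nabla f(x)}L,\qquad\sigma=\frac1{1+2\Gamma},\qquad c=\frac{\theta\sigma\mu}{32L}.$$
Let $e(x)\in\{v,-v\}$ satisfy $e(x)^\top x=|v^\top x|$. Choose a ball $U$ about $0$ so small that $2U\subset\Omega$ and, on $U$,
$$\frac\mu L\|x\|\le\|b(x)\|\le\|x\|,\qquad e(x)^\top b(x)\ge-c\|x\|.$$

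We say that an *exit* occurs when $x_j\notin U$ or $f(x_j)<0$. Iteration $j$ is *regular* if $r_j\ge\sigma\|b(x_j)\|$. A success with $\ell_j\ge\|b(x_j)\|/(2\Gamma)$ makes the next iteration regular, because $r_{j+1}=\ell_j$ and $\|b(x_{j+1})\|\le\|b(x_j)\|+\ell_j$.

At a regular iteration with incumbent $x\in U$, write $b=b(x)$. The cell contains $B(x,\sigma\|b\|/2)$ and $x+b$. By convexity, $K_j$ contains $B(x+\theta b/2,\theta\sigma\|b\|/4)$, and hence the target
$$T(x):=B\Bigl(x+\frac\theta2b+\frac{\theta\sigma\|b\|}8e(x),\ \frac{\theta\sigma\|b\|}{16}\Bigr).$$
Each $y\in T(x)$ has $\|y-x-b\|\le(1-\theta/4)\|b\|$. Using (4) and the choice of $U$, we get
$$f(y)\le f(x)-\frac{\theta\mu^2}{8L}\|x\|^2,\qquad|v^\top y|\ge|v^\top x|+c\|x\|.\tag{7}$$
Also $\|y-x\|\ge\theta\|b\|/4\ge\|b\|/(2\Gamma)$. A trial in the target, which we call a *hit*, is therefore a success that preserves regularity.

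*Step 2: escape.* Start at a regular iteration before exit, and let $a>0$ be the norm of the incumbent. From then on $f(x_j)\le La^2/2$. Put $A=3L/(\mu\sqrt\theta)$. By (7), a hit from an incumbent of norm at least $Aa$ causes an exit.

Put $Z=1+A/c$. Call trial $j$ *near* if $\ell_j\le Z\|x_j\|$, and *far* otherwise. Far trials preserve regularity. A far success multiplies the norm of the incumbent by at least $A/c>1$. Since $\ell_j\to0$, a near trial or an exit must eventually occur.

Choose $m$ with $c(1+c)^{m-1}\ge A$. If the first $m+1$ near trials are hits, an exit occurs by the last of them. Indeed, until the first far success, (7) shows that the incumbent has norm at least $c(1+c)^{i-1}a$ after $i\ge1$ hits. Either $m$ hits or an earlier far success therefore raises its norm to at least $Aa$, and the next hit exits.

At each regular iteration before exit, $T(x_j)\subset K_j\cap B(x_j,Z\|x_j\|)$. Comparing volumes gives
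$$\mathbb P_j(\text{hit})\ge q\,\mathbb P_j(\text{near}),\qquad q:=(2c/Z)^n.$$
Sum this inequality up to the first near trial or exit. With probability at least $q$, either an exit comes first or that trial is a hit. Repeating the argument gives an exit with probability at least $q^{m+1}$.

Now start from an arbitrary iteration $k$ that is not an exit. Lemmas 1 and 2(b), with $d=\|b(x_k)\|$, show that the success ending the current run has length at least $d/(2\Gamma)$ with probability at least $1/2$. Thus the conditional probability of a present or later exit is always at least $q^{m+1}/2$. By Lévy's zero–one law, exits occur at arbitrarily late times almost surely. This excludes convergence to $0$.

*Step 3: rate.* The limit $x_\star$ therefore has a positive definite Hessian. By Lemma 2(b) and the monotonicity of $f(x_k)$, there are $k_0$ and $C$ such that, for $k\ge i\ge k_0$,
$$\|x_k-x_\star\|\le C\|x_i-x_\star\|,\qquad\|x_i-x_\star\|\le C\ell_i\quad\text{if trial }i\text{ is long}.$$
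The long trials after $k_0$ with $2^{-j-1}R<\ell_i\le2^{-j}R$ lie in $B(x_\star,(C+1)2^{-j}R)$ and are $2^{-j-1}R$-separated. For each $j\ge0$ there are at most $P:=(4C+5)^n$ of them.

By the strong law for bounded martingale differences, at least $k/3$ of the trials in $[k_0,k)$ are long for all large $k$. One of them has $\ell_i\le2^{1-k/(3P)}R$. Hence $\|x_k-x_\star\|\le2^{1-k/(3P)}C^2R$. ∎

### 4.4 Evaluation complexity

The packing bounds above have a poor dependence on $n$ and do not give the order $\varepsilon^{-2}$. We now bound separately the number of trials per success and the number of successes. The first bound rests on the fraction of the cell that a failure removes.

Let $\nu_n$ be the kissing number, the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $1/2$. The packing bound gives $\nu_n\le3^n$, and Kabatiansky and Levenshtein [12] proved that $\nu_n\le2^{(0.401+o(1))n}$.

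We also use the following consequence of Borell's lemma [16, Theorem 2.4.6]. There is an absolute constant $C_B\ge1$ such that, for $z$ uniform on any convex body, any seminorm $\phi$ and any $q\ge1$,
$$\|\phi(z)\|_{L^{2q}}\le C_B\|\phi(z)\|_{L^q}.\tag{8}$$

**Lemma 3.** *There is an absolute constant $C_0$ such that, for independent uniform points $w,z$ of any convex body in $\mathbb R^n$ and any $\theta\in(0,1]$,*
$$\mathbb P\bigl(\|w-\theta z\|<\|w\|\bigr)\ge p:=\max\Bigl\{\frac1{2\nu_n},\ e^{-C_0(1+n\theta^2)}\Bigr\}.$$

*Proof.* Put $Y=w^\top z$ and $Q=\|w\|\|z\|$. The event holds if $Y>\theta Q/2$ and $\|w\|\ge\|z\|$. By symmetry, its probability is at least $\frac12\mathbb P(Y>\theta Q/2)$.

For the first bound we use Turán's theorem in the manner of Katona [14]. Draw $N$ independent points and join two of them when their angle is less than $\pi/3$. This graph has independence number at most $\nu_n$, so it has at least $N^2/(2\nu_n)-N/2$ edges. Taking expectations and letting $N\to\infty$ gives $\mathbb P(Y>Q/2)\ge1/\nu_n$.

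For the second bound, put $C=C_B^2$. Applying (8) first in $w$ and then in $z$ gives
$$\|Y\|_{L^{2q}}\le C\|Y\|_{L^q},\qquad\|Q\|_{L^{2q}}\le C\|Q\|_{L^q}.$$
Let $m$ be the least even integer with $m\ge64C^2n\theta^2$. If $m>n$, then $n<2+64C^2n\theta^2$, and the first bound together with $\nu_n\le3^n$ suffices. Assume therefore that $m\le n$.

We follow the tensor argument behind Welch's bound [15]. For every positive integer $j$,
$$\mathbb EY^j=\|\mathbb Ez^{\otimes j}\|^2\ge0.$$
Let $u$ be uniform on the unit sphere, and put
$$c_m:=\mathbb Eu_1^m=\prod_{i=0}^{m/2-1}\frac{2i+1}{n+2i}\ge\frac{(m/2)!}{(2n)^{m/2}}\ge\Bigl(\frac m{16n}\Bigr)^{m/2}.$$
Then $\langle\mathbb Ez^{\otimes m},\mathbb Eu^{\otimes m}\rangle=c_m\mathbb E\|z\|^m$ and $\|\mathbb Eu^{\otimes m}\|^2=c_m$. The Cauchy–Schwarz inequality yields $\mathbb EY^m\ge c_m\mathbb EQ^m$. Consequently,
$$\frac\theta2\|Q\|_{L^{m+1}}\le2C\theta\sqrt{\frac nm}\,\|Y\|_{L^m}\le\frac14\|Y\|_{L^{m+1}}.$$

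Since the odd moment $\mathbb EY^{m+1}$ is nonnegative, $\|Y_+\|_{L^{m+1}}\ge\frac12\|Y\|_{L^{m+1}}$. The variable $W=(Y-\theta Q/2)_+$ lies between $Y_+-\theta Q/2$ and $|Y|$. Therefore
$$\tfrac14\|Y\|_{L^{m+1}}\le\|W\|_{L^{m+1}}\le\|Y\|_{L^{2m+2}}\,\mathbb P(W>0)^{1/(2m+2)}.$$
It follows that $\mathbb P(W>0)\ge(4C)^{-(2m+2)}$, which proves the second bound. ∎

For the rest of this subsection, suppose Assumption 1 holds, $\nabla f$ is $L$-Lipschitz on $\Omega$, and the uniform rule is used. Fix $0<\varepsilon\le LR$. Let $N_f(\varepsilon)$ be the first $k$ with $\|g_k\|\le\varepsilon$, which counts all evaluations up to that time except $f(x_0)$. Define
$$h:=\frac\varepsilon L,\qquad M:=\frac2p\Bigl(1+n\log\frac{16n^2LR}{\theta p\varepsilon}\Bigr).$$
For an integer $N$, let $\tau=\min\{N,N_f(\varepsilon)\}$, and let $S$ be the number of successes among the iterations $k<\tau$. Proposition 2 and Lemma 2(b) give, with $\Lambda=2n/\theta$,
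$$\mathbb P_k(\ell_k\le s)\le\Lambda s/h\qquad(k<\tau).\tag{9}$$

**Lemma 4.** $\mathbb E\tau\le M(1+\mathbb ES)$.

*Proof.* Let $c_k$ be the fraction of $V_k$ that is strictly closer to $x_k^+$ than to $x_k$. Lemma 3, applied to $V_k-x_k$, gives $\mathbb E_kc_k\ge p$. After a failure,
$$c_k\le\log\bigl(\operatorname{vol}V_k/\operatorname{vol}V_{k+1}\bigr).$$

Put $s=ph/(2n\Lambda)\le h$. The iterations $k<\tau$ form at most $S+1$ runs, the last possibly truncated. For a run with last index $e$, telescoping and Lemma 2(b) give
$$\sum_{k\text{ in the run}}c_k\le1+n\log\frac{4R}{\min\{r_e,h\}}\le1+n\log\frac{4R}s+n\log^+\frac s{r_e}.$$
By (2), a finite $r_e$ equals $\ell_j$, where $j$ is either the success that opened the run or an earlier failure within it. Distinct runs give distinct indices $j<\tau$. By (9),
$$\mathbb E_j\log^+\frac s{\ell_j}=\int_0^\infty\mathbb P_j(\ell_j<se^{-u})\,du\le\frac{\Lambda s}h=\frac p{2n}.$$
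Summing over the runs, we obtain
$$p\,\mathbb E\tau\le(1+\mathbb ES)\Bigl(1+n\log\frac{4R}s\Bigr)+\frac p2\,\mathbb E\tau .$$
Rearranging proves the lemma. ∎

It remains to bound $S$. The algorithm accepts arbitrarily small improvements, but uniform sampling supplies a sufficient decrease on average.

**Theorem 3.** *Suppose Assumption 1 holds, $\nabla f$ is $L$-Lipschitz on $\Omega$, and $0<\varepsilon\le LR$. Under the uniform rule with damping $\theta$,*
$$\mathbb EN_f(\varepsilon)\le4M+\frac{1024\,n^2M^3}{\theta^2}\,\frac{L\Delta_f}{\varepsilon^2}.\tag{10}$$
*If $f$ is convex on $\Omega$, then*
$$\mathbb EN_f(\varepsilon)\le M\Bigl(1+\frac{4(n+1)}\theta\,\frac{LR}\varepsilon\Bigr).\tag{11}$$
*If $f$ is $\mu$-strongly convex on $\Omega$, then*
$$\mathbb EN_f(\varepsilon)\le M\Bigl(1+\frac{(n+1)L}{\theta\mu}\Bigl(1+\log^+\frac{2\mu\Delta_f}{\varepsilon^2}\Bigr)\Bigr).\tag{12}$$

*Proof.* We bound $\mathbb E\tau$ and then let $N\to\infty$.

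Put $s_1=h/(4\Lambda M)$, and call iteration $k<\tau$ *thin* if $r_k\le s_1$. As in Lemma 4, the successes at thin iterations correspond to distinct trials $j<\tau$ with $\ell_j\le s_1$. By (9), their expected number is at most $\mathbb E\tau/(4M)$.

At any other iteration $k<\tau$, Lemma 2(b) shows that $K_k$ contains a ball of radius $\varrho=\theta s_1/4$. Put
$$t=\frac{\varrho}{4nMh}=\frac{\theta^2}{128n^2M^2}.$$
Contract $K_k$ about the center of this ball by the factor $1-th/\varrho$, and call the result $K'$. Then $K'+B(0,th)\subset K_k$ and
$$\mathbb P_k(x_k^+\notin K')\le\frac{nth}\varrho=\frac1{4M}.$$
On the set $A=\{y\in K':f(y)<f(x_k),\ \|\nabla f(y)\|>\varepsilon\}$, define
$$\Phi(y)=y-th\frac{\nabla f(y)}{\|\nabla f(y)\|}\in K_k .$$
For $\|g\|\ge\varepsilon$, the map $g\mapsto\varepsilon g/\|g\|$ is the projection onto a ball and is nonexpansive. Thus $\|\Phi(y)-\Phi(y')\|\ge(1-t)\|y-y'\|$, and
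$$\operatorname{vol}A\le(1-t)^{-n}\operatorname{vol}\Phi(A)\le2\operatorname{vol}\Phi(A).$$
The Lipschitz bound also gives $f(\Phi(y))\le f(x_k)-\delta$, where $\delta=t\varepsilon^2/(2L)$. Therefore
$$\mathbb P_k\bigl(\text{success and }\|g_{k+1}\|>\varepsilon\bigr)\le2\,\mathbb P_k\bigl(f(x_k)-f(x_{k+1})\ge\delta\bigr)+\frac1{4M}.$$
At most $\Delta_f/\delta$ iterations decrease $f$ by $\delta$ or more. At most one success before $\tau$ has $\|g_{k+1}\|\le\varepsilon$. Adding the thin iterations gives
$$\mathbb ES\le1+\frac{2\Delta_f}\delta+\frac{\mathbb E\tau}{2M}.$$
Lemma 4 now yields $\mathbb E\tau\le4M+4M\Delta_f/\delta$, which is (10).

For convex $f$, we use the cone argument from the analysis of pure adaptive search [17]. The set $A'=\{y\in K_k:f(y)<f(x_k)\}$ is convex. By Lemma 2(b), it contains $\bar y=x_k-\theta g_k/L$, where the decrease is at least $\theta\|g_k\|^2/(2L)$. For $\lambda\in[0,1]$, the decrease on $\lambda\bar y+(1-\lambda)A'$ is at least $\lambda$ times this amount, and that set has relative volume $(1-\lambda)^n$ in $A'$. Integration over $\lambda$ gives
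$$\mathbb E_k[u_k-u_{k+1}]\ge\frac{\theta\|g_k\|^2}{2(n+1)L}\,\mathbb P_k(\text{success}),\qquad u_k:=f(x_k)-\min_\Omega f.$$

For $k<\tau$ we have $\|g_k\|^2\ge\omega(u_k)$. Here $\omega(u)=\max\{\varepsilon^2,u^2/R^2\}$ in the convex case, and $\omega(u)=\max\{\varepsilon^2,2\mu u\}$ in the strongly convex case. Since $\omega$ is nondecreasing,
$$\frac{\theta\,\mathbb ES}{2(n+1)L}\le\mathbb E\sum_{k<\tau}\frac{u_k-u_{k+1}}{\omega(u_k)}\le\int_0^{\Delta_f}\frac{du}{\omega(u)}.$$
The integral is at most $2R/\varepsilon$ in the first case and $(1+\log^+(2\mu\Delta_f/\varepsilon^2))/(2\mu)$ in the second. Lemma 4 gives (11) and (12). ∎

The algorithm uses none of $L$, $\mu$ and $\varepsilon$. For $\theta=n^{-1/2}$, the quantity $p$ is bounded below by an absolute constant, and $M=\mathcal O(n\log(2nLR/\varepsilon))$. Up to logarithms, the dimension factor is then $n^6$ in (10) and $n^{5/2}$ in (11) and (12).

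### 4.5 A lower bound for every objective

The exponential factor in Theorem 3 is a property of the sampling rule. In high dimension, each bisector removes only a small cap from a ball around the incumbent. No ranking of the samples can make the cells shrink until exponentially many caps have accumulated.

**Theorem 4.** *Let $f$ be any Borel function such that $B(x,\rho)\subset\Omega$ for all $x\in\mathcal L$, and let $x_\star$ be any point. Suppose $n\ge2$, $n\theta^2\ge64\log n$ and*
$$N\le\frac1{64}\Bigl(1-\frac{\theta^2}4\Bigr)^{-n/2}.$$
*Under the uniform rule with damping $\theta$, the probability that one of the first $N$ trials lies in $B(x_\star,\theta\rho/2)$ is at most $(2/3)^n$.*

*Proof.* Rescale so that $\rho=1$, and assume $N\ge1$. Let $v_n$ be the volume of the unit ball and $\gamma=(1-\theta^2/4)^{n/2}$. Let $T$ be the first $k$ at which some $x\in X_k$ with $B(x,1)\subset\Omega$ has a Voronoi cell of volume less than $v_n/2$, or $N$ if that is smaller. For $k<T$,
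$$x_k^+\text{ has conditional density at most }\frac2{\theta^nv_n}.\tag{13}$$

A sample at distance $s$ from $x$ removes from $B(x,1)$ a cap contained in a ball of radius $(1-s^2/4)_+^{1/2}$. We measure this loss by the truncated function
$$\psi(s):=\Bigl(1-\frac{\max\{s,\theta/2\}^2}4\Bigr)_+^{n/2}\le e^{-n\theta^2/32}\le n^{-2}.$$
For $s\ge\theta$, we have $\psi(s)\le\gamma$. For $0<t\le1$,
$$\frac{1-\theta^2t^2/4}{1-\theta^2/4}\le1+\frac{1-t^2}3\le t^{-2/3},$$
so $\psi(\theta t)\le\gamma t^{-n/3}$. By (13), for every $x$ and $k<T$,
$$\mathbb E_k\psi(\|x_k^+-x\|)\le\gamma+2\gamma\int_0^1t^{-n/3}\,nt^{n-1}\,dt=4\gamma .$$
Since $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbb E_k\exp(n^2\psi(\|x_k^+-x\|))\le e^{8n^2\gamma}$. We have $8N\gamma\le1/8$. Markov's inequality therefore gives, for any point $x$ determined at time $j$,
$$\mathbb P_j\Bigl(\sum_{j\le k<T}\psi(\|x_k^+-x\|)>\frac14-\frac1{n^2}\Bigr)\le\zeta:=e^{1-n^2/8}.\tag{14}$$

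We now exclude three events.

The first is that some $x_k^+$ with $k<T$ lies within distance $\theta/2$ of $X_k\cup\{x_\star\}$. By (13), its probability is at most
$$\sum_{k<N}2(k+2)2^{-n}\le4N^22^{-n}.$$

The second is that, for some $x\in X_T$, the sum of $\psi(\|x'-x\|)$ over the later samples $x'\in X_T$ exceeds $1/4$. By (14), its probability is at most $(N+1)\zeta$.

The third is that $\Psi_k(x_k^+)>1/4$ for some $k<T$, where $\Psi_k(x):=\sum_{x'\in X_k}\psi(\|x'-x\|)$. For fixed $x$, only samples at distance less than $2$ contribute to $\Psi_T(x)$, and the first of them contributes at most $n^{-2}$. Applying (14) from its arrival onward gives
$$\mathbb P\bigl(\Psi_T(x)>\tfrac14\bigr)\le\zeta\,\mathbb P\bigl(\operatorname{dist}(x,X_T)<2\bigr).$$
Integration over $x$ yields $\mathbb E\operatorname{vol}\{\Psi_T>1/4\}\le\zeta(N+1)2^nv_n$. Since $\Psi_k\le\Psi_T$ for $k<T$, (13) bounds the probability of the third event by $2N(N+1)(2/\theta)^n\zeta$.

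Outside these events, the points of $X_T$ are more than $\theta/2$ apart, so the truncation in $\psi$ is inactive. For each $x\in X_T$, the earlier samples remove at most a quarter of $B(x,1)$, and so do the later samples. Hence $T=N$, and none of the first $N$ trials lies in $B(x_\star,\theta/2)$.

The hypotheses imply $n>44$ and $4/\theta\le\sqrt n$. Thus $(4/\theta)^n\zeta\le n^{n/2}e^{1-n^2/8}\le1$, and the three probabilities sum to at most $10N^22^{-n}$. Finally, $N^2\le(4/3)^n/64^2$, which gives the stated bound. ∎

For $\theta=1$, the base $2/\sqrt3$ is also the base of the classical lower bound on the kissing number [13]. We can now identify the damping that makes the method polynomial.

**Corollary 1.** *Let $n\ge2$ and $n^{-1/2}\le\theta\le1$. Let $W_n(\theta)$ be the supremum of $\mathbb EN_f(1/(2\sqrt n))$ under the uniform rule, over all problems that satisfy Assumption 1 and have a $1$-Lipschitz gradient and $R\le4$. For an absolute constant $C$,*
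$$n^{-C}e^{n\theta^2/8}\le W_n(\theta)\le n^Ce^{Cn\theta^2}.$$
*In particular, $W_n(\theta)$ is polynomially bounded if and only if $\theta=\mathcal O(\sqrt{\log n/n})$. For $\theta=1$ and large $n$, the supremum over convex objectives lies between $1.154^n$ and $1.321^n$.*

*Proof.* The minimizer is interior, so $\Delta_f\le R^2/2$. The upper bounds follow from (10), (11) and the bounds on $p$ and $\nu_n$. If the tolerance exceeds $R$, the starting point already meets it.

For the lower bounds, take $f(x)=\|x\|^2/2$, $\Omega=B(0,2)$ and $\|x_0\|=1$, so that $\rho=1$. Meeting the tolerance requires a trial in $B(0,\theta/2)$. If $n\theta^2\ge64\log n$, Theorem 4 gives
$$\mathbb EN_f\ge\frac1{128}\Bigl(1-\frac{\theta^2}4\Bigr)^{-n/2}\ge\frac{e^{n\theta^2/8}}{128}.$$
Otherwise $e^{n\theta^2/8}\le n^8$, and $N_f\ge1$ suffices. ∎

### 4.6 Extension to matrix envelopes and batches

Matrix envelopes, such as the rotated envelopes of [1], place their center in a Voronoi cell for the norm $(x^\top B_kx)^{1/2}$. In practice, the neighbourhood algorithm samples several cells at once and samples only approximately uniformly. Stationarity persists under all three changes.

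**Corollary 2.** *Suppose Assumption 1 holds and $\nabla f$ is $L$-Lipschitz on $\Omega$. Modify Algorithm 1 as follows.*

- *The cell $V_k$ is defined by the norm of a symmetric matrix $B_k$, determined by the history, with $I\preceq B_k\preceq\chi I$.*
- *Each iteration may evaluate finitely many further points of $\Omega$. All are retained, and the best point becomes the incumbent.*
- *For some $c>0$ and all $k$, the trial $x_k^+\in V_k$ satisfies $\mathbb P_k(\ell_k\ge cD_k)\ge c$.*

*Then $\|\nabla f(x_k)\|\to0$ almost surely. If $f$ is $C^2$, the convergence of $x_k$ is almost surely R-linear on the event that it has a limit with positive definite Hessian.*

*Proof.* Let $b=-B_k^{-1}g_k/L$. Every sample $x_k+s$ satisfies
$$0\le g_k^\top s+\frac L2s^\top B_ks,$$
which is equivalent to $2b^\top B_ks\le s^\top B_ks$. Also $g_k^\top b+\frac L2\|b\|^2\le0$, so $x_k+b$ lies in the ball that Lemma 2(b) places inside $\Omega$. Hence $x_k+b\in V_k$ and $D_k\ge\|g_k\|/(\chi L)$.

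In place of (2), we have $\operatorname{dist}(x_k^+,X_k)\ge\ell_k/\sqrt\chi$. The trials with $\|g_k\|\ge\varepsilon$ and $\ell_k\ge cD_k$ are therefore $c\varepsilon/(\chi^{3/2}L)$-separated. It follows that
$$\mathbb E\,\#\{k:\|g_k\|\ge\varepsilon\}\le\frac1c\Bigl(1+\frac{2\chi^{3/2}LR}{c\varepsilon}\Bigr)^n<\infty .$$
This proves stationarity.

Step 3 in the proof of Theorem 2 uses only monotonicity, the lower bound on $D_k$, the separation of trials and a positive frequency of long trials. It applies with the constants just obtained. ∎

Corollary 2 covers the batch neighbourhood algorithm whenever one sample per iteration has a conditional law on the best cell within total variation distance $1/4$ of uniform. By Proposition 2, one may then take $c=1/(4n)$.

## 5 Conclusions

The feasibility constraints of envelope search describe a Voronoi cell. When samples are retained, steps are not too short and the initial level set is interior, this cell alone enforces first-order convergence for $C^1$ objectives.

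Under the additional smoothness and nondegeneracy assumptions of Theorems 2 and 3, the sequential neighbourhood algorithm avoids saddle points, converges linearly, and matches the accuracy dependence of gradient descent up to logarithms. Its cost is nevertheless exponential in the dimension on every objective covered by Theorem 4. Multiplying its steps by $n^{-1/2}$ makes the cost polynomial.

The exact exponential base for the neighbourhood algorithm remains open, and we do not expect the polynomial degrees in Theorem 3 to be optimal. The rigidity argument relies on smoothness and on the interior level set, so it gives no guarantee at kinks or active bounds. It would also be useful to know which samples can be discarded without losing convergence.
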